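\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{The Largest Quantum Speedup for Multi-Armed Bandit Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms identify the best arm of a multi-armed bandit quadratically faster than classical ones. We ask how large the speedup can be for an arbitrary exploration problem that does not depend on how the arms are numbered. We determine the optimal exponent for every family of reward distributions on a finite set. For Bernoulli rewards it is $3$. Whatever can be done with $Q$ quantum queries can be done with $\tilde O(Q^3)$ classical pulls, and a simple problem on $n$ independent random arms takes $O(n)$ quantum queries but $\tilde\Omega(n^3)$ pulls. With three or more reward values the exponent is $4$. For a general family, it is found by exchanging a sum and a maximum in the hardness parameter of best-arm identification, and it can be any real number in $[2,4]$.
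\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner samples from $n$ unknown reward distributions, called arms. In pure exploration, the learner must answer a question about the arms using few samples. It may have to name the best arm, estimate the median of the means, locate the widest gap between them, or test a property of the whole population. These questions share one feature: the numbering of the arms is irrelevant.

Wang, You, Li, and Childs~\cite{WYLC} showed that coherent access to the arms reduces the cost of best-arm identification from $\tilde\Theta(H)$ to $\tilde\Theta(\sqrt H)$. Here $H=\sum_i\Delta_i^{-2}$, where the $\Delta_i$ are the gaps between the best mean and the other means. It is natural to expect that a square root is all one can gain in bandit exploration. Estimating one mean admits only a quadratic speedup, and so does computing any permutation-invariant function of a string~\cite{HLYZ}. We show that this expectation is false, and we find the true limit.

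\paragraph{Problem setup.}
Fix reward values $\{0,\dots,k-1\}$ and a family $\cP$ of at least two distributions on them. Implicit constants may depend on $k$ and $\cP$. A \emph{bandit} is a tuple $(P_1,\dots,P_n)\in\cP^n$. A classical \emph{pull} of arm $i$ returns a fresh sample from $P_i$. As in~\cite{WYLC}, a quantum algorithm has a unitary oracle, controlled by the index register, with
\begin{equation}\label{eq:oracle}
\cO\ket i\ket 0\ket 0=\ket i\sum_{a}\sqrt{P_i(a)}\ket a\ket{v_{i,a}},
\end{equation}
where the $\ket{v_{i,a}}$ are arbitrary junk states. A \emph{query} is one possibly controlled use of $\cO$ or $\cO^\dagger$.

An \emph{exploration problem} $F$ on $n$ arms specifies the valid answers for each bandit. An answer is a pair $(y,i)$, where $y$ lies in a finite set and $i\in[n]$ is an arm. Either component may be irrelevant. A promise is expressed by making all answers valid outside it. We call $F$ \emph{symmetric} if, for every permutation $\pi$, the answer $(y,i)$ is valid for $(P_{\pi(1)},\dots,P_{\pi(n)})$ exactly when $(y,\pi(i))$ is valid for $(P_1,\dots,P_n)$. Without symmetry, arms of mean $0$ or $1$ encode arbitrary query problems, and speedups can be exponential.

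Let $R(F)$ be the worst-case number of pulls needed to answer correctly with probability $2/3$. Let $Q(F)$ be the worst-case number of queries needed to answer correctly with probability $3/4$. The difference between the thresholds is immaterial for problems with a unique answer. The \emph{speedup exponent} of $\cP$ is
\[
\alpha(\cP):=\inf\{\alpha:\ R(F)=O(Q(F)^\alpha)\text{ uniformly over all $n$ and all symmetric $F$}\}.
\]
Our quantum algorithms tolerate any junk, and our quantum lower bounds hold for a fixed oracle without junk. So the results are the same under either convention.

\paragraph{Contributions.}
Let $h(P,P'):=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. For a finite set $X\subseteq\cP$ with $|X|\ge2$, define
\begin{equation}
H(X):=\max_{P\in X}\ \sum_{P'\in X\setminus\{P\}}\frac1{h(P,P')^{2}},
\qquad
G(X):=\sum_{P\in X}\ \max_{P'\in X\setminus\{P\}}\frac1{h(P,P')^{2}}.
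\end{equation}
Think of a bandit whose arms are the members of $X$ in unknown order. Up to logarithms, $\sqrt{H(X)}$ queries suffice to find any one prescribed member, and $G(X)$ pulls suffice to identify all of them. Our main result says that comparing these two costs gives the largest speedup for any symmetric problem.

\begin{Theorem}\label{thm:main}
Let $\beta(\cP):=\inf\{\beta\ge1:\ \sup_X G(X)/H(X)^\beta<\infty\}$. For every family $\cP$,
\[
\alpha(\cP)=2\beta(\cP).
\]
The same is true if only yes/no problems are allowed.
\end{Theorem}

\begin{Corollary}\label{cor:dim}
If $k\le3$, then $\alpha(\cP)=2+d$, where $d$ is the upper box-counting dimension of $(\cP,h)$. In particular, the exponent is $3$ for Bernoulli rewards, and every real number in $[2,4]$ is the exponent of some family. For the family of all distributions on $k\ge3$ values, the exponent is $4$.
\end{Corollary}

Thus win/loss rewards allow a cubic speedup and win/draw/loss rewards allow a quartic one. Further reward values do not raise the exponent. Bernoulli arms whose means have the form $1/2+1/j$ allow exponent $5/2$.

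For Bernoulli rewards we obtain bounds that match up to logarithms, using random instances. Write $p_i$ for the mean of arm $i$ and $T_\omega$ for the Chebyshev polynomial of degree $\omega$. The Chebyshev moments of the bandit are
\begin{equation}
a_\omega:=\frac1n\sum_{i=1}^nT_\omega(1-2p_i).
\end{equation}
If the $p_i$ are drawn independently from the Jeffreys prior $\mathrm{Beta}(\frac12,\frac12)$, then for $\omega\geq1$ the moment $a_\omega$ has mean $0$ and standard deviation $1/\sqrt{2n}$. The \emph{heavy-moment problem} asks for an integer $\omega\in(n,2n]$ with $|a_\omega|\ge1/\sqrt{2n}$.

\begin{Theorem}\label{thm:bern}
For Bernoulli rewards:
\begin{enumerate}
\item Every symmetric problem that is solvable with $Q\ge2$ queries is solvable with $O(Q^3\log^5Q)$ pulls, whatever the number of arms.
\item Under the Jeffreys prior and for large $n$, a quantum algorithm solves the heavy-moment problem with probability at least $3/4$ using $O(n)$ queries. Every classical algorithm using $o(n^3/\log^2n)$ pulls succeeds with probability less than $1/3$.
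\end{enumerate}
\end{Theorem}

To see where the cube comes from, take $n$ arms with means spaced about $1/n$ apart. The leading digits of a mean serve as an address, and the next digit stores a bit. Finding the arm with a given address has hardness $\sum_j(n/j)^2=O(n^2)$, so the variable-time approach of~\cite{WYLC} finds it with $\tilde O(n)$ queries. Up to logarithms, this is no more than the cost of reading its bit. The unordered bandit therefore behaves like an ordered memory, on which we can run an algorithm that reads $O(1)$ bits in superposition. A classical algorithm may have to read nearly $n$ bits, at $n^2$ pulls each.

For the converse, we group arms whose distributions are known to lie within distance $\rho$ of each other. We show that about $(Q\rho)^2$ random members of a group can stand in for the whole group. Splitting the group further then costs about $(Q\rho)^2\cdot\rho^{-2}=Q^2$ pulls, at every scale. For Bernoulli arms, $O(Q)$ splits reach precision $1/Q$, beyond which the quantum algorithm notices little.

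\paragraph{Related work.}
Quantum best-arm identification was studied in~\cite{Casale,WYLC}. Its speedup depends on coherent access to the randomness of the rewards~\cite{BKS}. Quantum regret minimization~\cite{Wan} uses a different cost measure, which we do not treat. We know of no earlier super-quadratic speedup for a symmetric problem on Bernoulli arms.

For strings, Aaronson and Ambainis~\cite{AA14}, Chailloux~\cite{Cha}, and Ben-David et al.~\cite{BCG} showed that symmetry limits quantum speedups. Huang, Li, Ye, and Zheng~\cite{HLYZ} recently found the optimal exponents: $2$ for permutation-invariant functions and $2k$ for properties of $k$-uniform hypergraphs (see also~\cite{Even}). Their quadratic bound does not carry over to bandits, because a pull does not reveal an arm's distribution. Estimating each inspected arm to precision $1/Q$ turns it into a bound of $\tilde O(Q^4)$ pulls for yes/no problems. Earlier work thus places the exponent between $2$ and $4$, and Theorem~\ref{thm:main} determines it.

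We use several known ideas. The heavy-moment problem is modeled on Fourier fishing~\cite{Aar,AC}, and our analysis uses the renewal equation of monitored quantum recurrence~\cite{GVWW}. Our lookup routine is a variable-time search~\cite{Amb,AKV,WYLC} with the recursive amplification of~\cite{AA05}. Attaching addresses to make a hard problem symmetric is a familiar device; see~\cite{BCG}. Lemma~\ref{lem:noisy} is in the spirit of results on noisy queries~\cite{BB,CKM}.

Our thinning lemma uses Carolan's compressed permutation oracle~\cite{Car}, which builds on Zhandry's compressed oracle~\cite{Zha}. Its tight soundness is due to Carolan and Majenz~\cite{CM}, and the case of a single group with $\rho=\Theta(1)$ corresponds to the quadratic simulation of~\cite{HLYZ}. We need a version that handles many groups, can be iterated, and charges only $\rho$ per query, as in the fractional-query model~\cite{CGM}. We prove this version in full.

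\section{Preliminaries}

\paragraph{Definitions and notations.}
We identify $P$ with the point $\sqrt P\in\mathbb R^k$ when speaking of balls and diameters. Since $h^2\le2$, we have $H(X)\ge(|X|-1)/2$. Hence
\begin{equation}\label{eq:basic}
|X|\le4H(X),\qquad G(X)\le|X|\,H(X)\le4H(X)^2,
\end{equation}
and $1\le\beta(\cP)\le2$. Total variation distance satisfies $d_{\rm TV}(P^{\otimes m},P'^{\otimes m})\le\sqrt m\,h(P,P')$. By the Chernoff bound, the empirical distribution of $O(\eta^{-2}\log(1/\delta))$ pulls is within Hellinger distance $\eta$ of the truth with probability at least $1-\delta$.

\paragraph{An oracle without junk.}
Let $U_P$ be the reflection about the line spanned by $\ket0+\sqrt P$. It maps $\ket0$ to $\sqrt P$, so $\sum_i\ket i\!\bra i\otimes U_{P_i}$ is an oracle of the form~\eqref{eq:oracle}. Reflections about two lines at angle $\vartheta$ differ in norm by $2\sin\vartheta$, and $\|\ket0+\sqrt P\|\ge1$. Therefore
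\begin{equation}\label{eq:lip}
\|U_P-U_{P'}\|\le2h(P,P').
\end{equation}

\paragraph{Amplitude amplification and estimation.}
We use two facts from~\cite{BHMT}. First, if a unitary procedure succeeds with probability $x$, then one round of amplification multiplies the successful part of its output by $3-4x$, using three calls to the procedure or its inverse. Second, $O(\eta^{-1}\log(1/\delta))$ queries estimate $\sqrt{P_i(a)}$ within $\eta$ with probability $1-\delta$. This works coherently in $i$ and with any junk.

\paragraph{A separation for ordered inputs.}
For a partial Boolean function $g$, let $R(g)$ and $Q(g)$ be its usual bounded-error query complexities.

\begin{Theorem}[\cite{BS,SSW}]\label{thm:forr}
For every fixed $\gamma>0$ and all large $n$, there is a partial Boolean function $g$ on $n$ bits with $Q(g)=O_\gamma(1)$ and $R(g)=\Omega_\gamma(n^{1-\gamma})$.
\end{Theorem}

\section{Fast Quantum Algorithms for Symmetric Exploration}

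This section proves the separations. Proofs of the lemmas are in Appendix~\ref{app:upper}.

\subsection{Finding a heavy moment}

Write $1-2p_i=\cos\varphi_i$ with $\varphi_i\in[0,\pi]$, so that $a_\omega=\frac1n\sum_i\cos\omega\varphi_i$. Under the Jeffreys prior, the $\varphi_i$ are independent and uniform. Let
\[
\Gamma:=\cO^\dagger\sigma_z\,\cO\,\bigl(2\ket{0,0}\!\bra{0,0}-I\bigr),\qquad
\ket u:=\frac1{\sqrt n}\sum_i\ket i\ket{0,0},
\]
where $\sigma_z$ acts on the reward qubit and the last factor of $\Gamma$ acts on the reward and junk registers. For each $i$, the operator $\Gamma$ rotates a plane containing $\ket i\ket{0,0}$ by the angle $\varphi_i$. Hence $\bra u\Gamma^\omega\ket u=a_{|\omega|}$. A heavy moment is a time at which the state partly returns to $\ket u$. We watch for such a return with a weak measurement.

\begin{algorithm}[ht]
$\eta\leftarrow10^{-4}$; prepare $\Gamma^n\ket u$\;
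\For{$\omega=n+1,\dots,2n$}{
Apply $\Gamma$\;
Measure with Kraus operators $\sqrt{2\eta-\eta^2}\,\ket u\!\bra u$ and $I-\eta\ket u\!\bra u$\;
\lIf{the first outcome occurs}{\Return $\omega$}}
\Return ``no answer''\;
\caption{$\mathsf{Revival}(\cO)$}
\end{algorithm}

\begin{Lemma}[Correctness and complexity of $\mathsf{Revival}$]\label{lem:revival}
$\mathsf{Revival}$ makes at most $4n$ queries. For large $n$, there is a permutation-invariant set of bandits, of prior probability at least $0.99$, on which it answers with probability at least $\eta/3$. On this set, conditioned on answering, it returns a heavy moment with probability at least $0.78$.
\end{Lemma}

\begin{Lemma}[Classical cost of a heavy moment]\label{lem:heavy}
Under the Jeffreys prior, a classical algorithm making $o(n^3/\log^2n)$ pulls finds a heavy moment with probability at most $0.318+o(1)$.
\end{Lemma}

Repeating $\mathsf{Revival}$ a sufficiently large constant number of times, and returning the first answer, proves part 2 of Theorem~\ref{thm:bern}. Taking the set in Lemma~\ref{lem:revival} as a promise also gives a worst-case separation, with $Q=O(n)$ and $R=\Omega(n^3/\log^2n)$.

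\subsection{Separations for an arbitrary family}

The next two lemmas let us store bits in an unordered bandit.

\begin{Lemma}[Correctness and complexity of $\mathsf{Lookup}$]\label{lem:lookup}
Suppose that the arms are distinct members of a known set $X$ with $H:=H(X)\ge2$. Given $P^*\in X$, a quantum algorithm $\mathsf{Lookup}$ decides whether some arm has distribution $P^*$, with error $\delta$, using $O(\sqrt H\log^3H\,\log(1/\delta))$ queries.
\end{Lemma}

Let $P_{z,0},P_{z,1}$, for $z\in[n]$, be $2n$ distinct distributions, and let $g$ be a partial Boolean function on $n$ bits. In the problem $F_g$, the arms are promised to be $P_{1,x_1},\dots,P_{n,x_n}$ in some order, with $x$ in the domain of $g$. The answer is $g(x)$. This problem is symmetric.

\begin{Lemma}[Classical cost of stored bits]\label{lem:noisy}
If $h(P_{z,0},P_{z,1})\le\rho$ for all $z$, then $R(F_g)=\Omega\bigl(R(g)^3/(n\rho)^2\bigr)$.
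\end{Lemma}

\begin{Theorem}\label{thm:sep}
For every $\cP$ we have $\alpha(\cP)\ge2\beta(\cP)$, witnessed by yes/no problems.
\end{Theorem}

\begin{proof}
Encoding the OR function with two fixed distributions gives $Q=O(\sqrt n\log n)$ and $R=\Omega(n)$. This settles the case $\beta(\cP)=1$.

Otherwise fix $1<\beta<\beta(\cP)$. By~\eqref{eq:basic}, there are sets $X$ with $H=H(X)$ arbitrarily large and $G(X)\ge H^\beta$. Assign each point of $X$ a nearest neighbor. These distances lie in $[H^{-1/2},\sqrt2]$. So for some $\rho\ge H^{-1/2}$, there are $\Omega(H^\beta\rho^2/\log H)$ points whose nearest-neighbor distance lies in $(\rho/2,\rho]$. These points are $\rho/2$-separated, so at most $5^k$ of them share a nearest neighbor. A greedy matching therefore gives
\[
n=\Omega(H^\beta\rho^2/\log H)
\]
disjoint pairs $P_{z,0},P_{z,1}\in X$ at distance at most $\rho$. Here $n\le4H$, and $n\to\infty$ as $H\to\infty$.

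Take $g$ from Theorem~\ref{thm:forr}. We implement a query to $x_z$ by running $\mathsf{Lookup}$ for $P_{z,1}$, copying its answer, and uncomputing. Since $Q(g)=O_\gamma(1)$, a small constant error suffices. Together with Lemma~\ref{lem:noisy}, this gives
\[
Q(F_g)=O_\gamma(\sqrt H\log^3H),\qquad
R(F_g)=\Omega_\gamma(n^{1-3\gamma}\rho^{-2})=\Omega_\gamma(H^{\beta-3\gamma}/\log H).
\]
Let $\gamma\to0$ and $\beta\to\beta(\cP)$.
\end{proof}

\section{Quantum Lower Bound}

We bound $Q(F)$ from below by turning any quantum algorithm into a classical one. The simulation is economical in pulls; we do not bound its running time. Proofs of the lemmas are in Appendix~\ref{app:lower}.

\subsection{Thinning groups of similar arms}

A \emph{$q$-step procedure} $\cB$ on a finite index set $I$ is a quantum algorithm whose $j$th oracle call, for $j\in[q]$, is $\sum_{i\in I}\ket i\!\bra i\otimes V_i^{(j)}$. The $V_i^{(j)}$ are arbitrary unitaries of prescribed dimensions. Let $\cB(V)$ be its output distribution. Given a partition of $I$ into blocks $I_c$, we call $\cB$ \emph{symmetric} if, for all $V$, permuting the tuples $(V_i^{(1)},\dots,V_i^{(q)})$ within blocks leaves $\cB(V)$ unchanged. Symmetry is preserved when the partition is refined.

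\begin{Lemma}[Thinning]\label{lem:thin}
Let $\cB$ be a $q$-step procedure that is symmetric for $(I_c)$, and let $r_c\ge16$ be integers. Choose independent uniform subsets $T_c\subseteq I_c$ of size $\min\{r_c,|I_c|\}$, and let $T=\bigcup_cT_c$. Without knowing $V$, one can construct a $q$-step procedure $\cB_T$ on $T$, symmetric for $(T_c)$, with the following property. If $\|V_i^{(j)}-V_{i'}^{(j)}\|\le\delta_{j,c}$ for all $j,c$ and all $i,i'\in I_c$, then
\[
d_{\rm TV}\bigl(\cB(V),\E_T\,\cB_T(V|_T)\bigr)\le
10\sum_{j=1}^q\max_c\frac{\delta_{j,c}}{\sqrt{r_c}}
+(2q+1)\sum_c2^{-r_c/8}\exp\Bigl(2\sum_{j}\delta_{j,c}\Bigr).
\]
\end{Lemma}

The result is again a symmetric procedure with $q$ steps. We can therefore learn more about the surviving arms, refine the blocks, and thin again.

\subsection{Classical simulation}

Fix a query bound $Q\ge2$ and put $\rho_*:=1/(1000Q)$.

\begin{Definition}
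A \emph{refinement tree of resolution $b$} is a finite rooted tree in which each node $v$ carries a nonempty set $\cP_v\subseteq\cP$ and a number $\rho_v\in[\diam\cP_v,2]$, such that:
\begin{enumerate}
\item The root carries $\cP$, and the set of a child is contained in that of its parent.
\item A node $v$ is a leaf exactly when $\rho_v\le\rho_*$.
\item Each internal node $v$ has a rule that maps any distribution $\hat P$ to a child $w$. Whenever $P\in\cP_v$ and $h(\hat P,P)\le\rho_v/b$, this child satisfies $P\in\cP_w$.
\end{enumerate}
\end{Definition}

For a tree with $N$ nodes and depth at most $L$, and a large absolute constant $C_0$, set
\[
\Lambda:=C_0\bigl(L+\log(NQ)\bigr),\qquad r_v:=\bigl\lceil\Lambda^2(1+Q\rho_v)^2\bigr\rceil.
\]

Let $\cA$ be a $Q$-query algorithm for a symmetric problem. For $j\le Q$, let $V_i^{(j)}$ apply $U_{P_i}$, its inverse, or the identity, according to a control register. Let $V_i^{(Q+1)}$ add the label $i$ to a fresh register. Define a $(Q+1)$-step procedure $\cB_0$ as follows. It permutes the indices uniformly at random and runs $\cA$ to obtain $(y,i)$. It then reads the label at the permuted position $i$, and outputs $y$ with that label. This procedure is symmetric for the single block $[n]$, and $\cB_0(V)$ is valid with probability at least $3/4$.

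\begin{algorithm}[ht]
Place all arms at the root. The arms at any one node form a block\;
\For{$\ell=1,\dots,L$}{
At each node $v$ with more than $r_v$ arms, keep a uniform subset of $r_v$ arms\;
Obtain $\cB_\ell$ from $\cB_{\ell-1}$ by Lemma~\ref{lem:thin}\;
\ForEach{surviving arm at an internal node $v$}{
Estimate its distribution within $\rho_v/b$, with failure probability $2^{-\Lambda}$\;
Move it to the child selected by the rule at $v$\;}}
For each surviving arm, substitute a fixed member of its leaf's set for its distribution\;
\Return a sample from the output of $\cB_L$ with these distributions and the true labels\;
\caption{$\mathsf{Simulate}(\cA)$}
\end{algorithm}

\begin{Lemma}[Correctness and complexity of $\mathsf{Simulate}$]\label{lem:sim}
$\mathsf{Simulate}$ returns a valid answer with probability at least $2/3$. Let $n_v\le r_v$ be the number of arms that survive thinning at the internal node $v$. The number of pulls is
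\begin{equation}\label{eq:cost}
O(b^2\Lambda)\sum_{v\ \mathrm{internal}}\frac{n_v}{\rho_v^2}\;=\;O(b^2\Lambda^3Q^2N).
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bern}, part 1]
Parametrize Bernoulli distributions by $p=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Then $h\le|\theta-\theta'|\le2h$. Put $L=\lceil\log_2Q\rceil+20$. Each node is an interval of angles, and $\rho_v$ is its length. The two children of an internal node are its leftmost and rightmost subintervals of length $(\frac12+\frac1L)\rho_v$. The rule compares the estimated angle with the midpoint, which gives resolution $b=2L$.

Since $\frac\pi2(\frac12+\frac1L)^L\le\frac\pi2e^22^{-L}\le\rho_*$, the depth is at most $L$. Thus $N\le2^{L+1}=O(Q)$ and $b,\Lambda=O(\log Q)$. Apply~\eqref{eq:cost}.
\end{proof}

For a general family, counting nodes can be wasteful, since thinning at a coarse scale may leave many fine nodes empty. The next lemma accounts for this. It shows that an expensive run would yield a set $X$ with large $G(X)$ and small $H(X)$.

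\begin{Lemma}[Cost for a general family]\label{lem:cost}
Suppose that $\beta\ge1$ and $\sup_XG(X)/H(X)^\beta<\infty$. For every fixed integer $L\ge1$, there is a refinement tree on which $\mathsf{Simulate}$ always makes $O_{L,\beta}(Q^{2\beta+(k+2)/L}\log^5Q)$ pulls.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:sim} and~\ref{lem:cost} give $\alpha(\cP)\le2\beta+(k+2)/L$ for every $\beta>\beta(\cP)$ and every $L$. Hence $\alpha(\cP)\le2\beta(\cP)$. Theorem~\ref{thm:sep} gives the reverse inequality.
\end{proof}

Corollary~\ref{cor:dim} is derived in Appendix~\ref{app:cor}.

\section{Conclusions}

We determined the largest quantum speedup for symmetric bandit exploration, for every reward family on a finite set. It is cubic for Bernoulli rewards and quartic once a third reward value is allowed. Some questions remain.
\begin{itemize}
\item Our separating problems were designed for the purpose. Does an exploration task already used in applications have a super-quadratic speedup?
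\item Can the logarithmic factors in Theorem~\ref{thm:bern} be removed?
\item What is the exponent for families with infinitely many reward values, where a single arm may be expensive to learn in Hellinger distance?
\end{itemize}

\appendix

\section{Proof Details of the Separations}\label{app:upper}

In the first two proofs, put $\zeta_\omega:=\sqrt{2n}\,a_\omega=\sqrt{2/n}\sum_i\cos\omega\varphi_i$. Thus $\omega$ is heavy when $|\zeta_\omega|\ge1$. Let $\zeta$ be a standard normal variable.

\subsection{Proof of Lemma~\ref{lem:revival}}

There are at most $2n$ applications of $\Gamma$, each using two queries.

Let $b_\omega$ be the amplitude on $\ket u$ just before the measurement at time $\omega$, in the unnormalized branch that has not yet answered. The algorithm returns $\omega$ with probability $(2\eta-\eta^2)|b_\omega|^2$. The measurement at time $s$ subtracts $\eta b_s\ket u$ from this branch, so
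\[
b_\omega=a_\omega-\eta\sum_{n<s<\omega}a_{\omega-s}b_s.
\]
In terms of real vectors indexed by $(n,2n]$, this reads $(I+\eta J)b=a$. Here $J_{\omega s}=a_{\omega-s}$ for $s<\omega$, and the other entries vanish. The matrix $I+J+J^\top$ is the Gram matrix of the vectors $\Gamma^\omega\ket u$. Hence $x^\top(I+\eta J)x\ge(1-\eta/2)\|x\|^2$ for all real $x$. Since $(I+\eta J)(b-a)=-\eta Ja$, we obtain
\begin{equation}\label{eq:back}
\|b-a\|\le2\eta\|Ja\|.
\end{equation}

The functions $\sqrt2\cos j\varphi$, $j\ge1$, are orthonormal and have mean zero. Expanding the sums shows that $\E\,\zeta_{j_1}\zeta_{j_2}\zeta_{j_3}\zeta_{j_4}$ is at most $4/n$ plus the number of ways to split the four indices into two equal pairs. For the indices $\omega-s,s,\omega-s',s'$ with $n<s,s'<\omega\le2n$, that number is $1$ if $s=s'$ and $0$ otherwise. Therefore
\[
\E\|Ja\|^2=\frac1{4n^2}\sum_\omega\E\Bigl(\sum_{n<s<\omega}\zeta_{\omega-s}\zeta_s\Bigr)^2\le\frac{n(n+4n)}{4n^2}=\frac54.
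\]
By Markov's inequality, $\|Ja\|\le12$ with probability at least $0.991$.

For $\omega\ne\omega'$, the pair $(\zeta_\omega,\zeta_{\omega'})$ is a normalized sum of independent bounded vectors with identity covariance. By the central limit theorem, it tends to a pair of independent standard normals, uniformly in $\omega,\omega'$. Its moments are uniformly bounded by Hoeffding's inequality. The following averages thus have vanishing variance, and converge in probability:
\[
\frac1n\sum_\omega\zeta_\omega^2\to1,\qquad
\frac1n\sum_{\omega\ \rm heavy}\zeta_\omega^2\to\E[\zeta^2;|\zeta|\ge1]=0.8012\ldots
\]
So for large $n$, with probability at least $0.99$, we have $\|Ja\|\le12$, $0.706\le\|a\|\le0.708$, and $\|a|_{\rm heavy}\|\ge0.632$. These conditions are permutation-invariant. Under them, \eqref{eq:back} gives $\|b-a\|\le0.0024$. The algorithm then answers with probability at least $\eta\|b\|^2\ge\eta/3$. Its answer is heavy with conditional probability at least $(0.6296/0.7104)^2>0.78$. \qed

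\subsection{Proof of Lemma~\ref{lem:heavy}}

Bound the number of pulls by $\epsilon^2n^3/\log^2n$, where $\epsilon\to0$ and, without loss of generality, $\epsilon\ge1/\log n$. Put $m=\lceil\epsilon n^2/\log n\rceil$. We give the algorithm the first $m$ rewards of every arm for free, and we reveal $\varphi_i$ if it pulls arm $i$ more than $m$ times. It can then simulate further pulls of that arm itself. At most $s=\epsilon n/\log n$ arms are revealed.

Given $j$ ones among the first $m$ rewards, the posterior density of $\varphi_i$ is
\[
f(\varphi)=\frac{\sin^{2j}(\varphi/2)\cos^{2(m-j)}(\varphi/2)}{B(j+\frac12,m-j+\frac12)},
\]
where $B$ is the beta function. This density is unimodal. Its numerator has maximum $j^j(m-j)^{m-j}/m^m$, so Stirling's formula gives $\max f=O(\sqrt m)$ uniformly in $j$. Let $\mu_i(\omega):=\int_0^\pi f(\varphi)\cos\omega\varphi\,d\varphi$. Integration by parts gives, for every integer $\omega>n$,
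\[
|\mu_i(\omega)|\le\frac{2\max f}{\omega}\le\tau,\qquad\text{where }\tau=O\bigl(\sqrt{\epsilon/\log n}\bigr).
\]

The algorithm's choices depend only on what it has seen and on its own randomness. Hence at every stage the unrevealed angles are conditionally independent, with the densities above. The final conditional mean of $\sum_i\cos\omega\varphi_i$ is
\[
M_\omega=\sum_{i=1}^n\mu_i(\omega)+\sum_{i\ \rm revealed}\bigl(\cos\omega\varphi_i-\mu_i(\omega)\bigr).
\]
This is a sum of martingale differences: first $n$ bounded by $\tau$, then at most $s$ bounded by $2$. Since $n\tau^2+4s=O(\epsilon n/\log n)$, Azuma's inequality gives
\[
\Pr\bigl[|M_\omega|>\epsilon^{1/4}\sqrt n\bigr]\le2\exp\bigl(-\Omega(\epsilon^{-1/2}\log n)\bigr)=o(1/n).
\]
So with probability $1-o(1)$, we have $|M_\omega|\le\epsilon^{1/4}\sqrt n$ for all $\omega\in(n,2n]$.

Condition on such a transcript and let $\omega$ be the output. Each of the $n-o(n)$ unrevealed terms has variance $\frac12+\frac12\mu_i(2\omega)-\mu_i(\omega)^2=\frac12+o(1)$. By the Berry--Esseen theorem, the conditional probability that $|\zeta_\omega|\ge1$ is $\Pr[|\zeta|\ge1]+o(1)\le0.318+o(1)$. \qed

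\subsection{Proof of Lemma~\ref{lem:lookup}}

Let $M=9^L$ be the least power of $9$ that is at least $4H$. By~\eqref{eq:basic}, we can pad the arms to $M$ indices with dummies, which fail every test below. Put $\delta_0=1/(100M)$.

For $\ell\in[L]$, amplitude estimation of the $k$ coordinates of $\sqrt{P_i}$ gives a test $\ell$ that uses $O(3^\ell L)$ queries. Arm $i$ passes with probability at least $1-\delta_0$ if $P_i=P^*$, and with probability at most $\delta_0$ if $h(P_i,P^*)\ge3^{-\ell}$. Tests are run coherently on fresh registers.

Let $s_\ell$ be the probability that a uniform index passes tests $1,\dots,\ell$. At most $H9^{-\ell}$ members of $X\setminus\{P^*\}$ are within distance $3^{-\ell}$ of $P^*$, and there are none when $\ell=L$. Hence
\[
s_\ell\le\frac{1+H9^{-\ell}}M+\delta_0\le3\cdot9^{-\ell}.
\]
Moreover, $s_L\ge1/(2M)$ if $P^*$ is present, and $s_L\le1/(100M)$ otherwise.

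Put $\kappa=1/(2L)$. The procedure $\cA_1$ prepares a uniform index and a flag that equals $1$ with probability $\kappa$, and then runs test $1$. Success for $\cA_\ell$ means that the flag is $1$ and tests $1,\dots,\ell$ have passed. The procedure $\cA_{\ell+1}$ applies one round of amplification to $\cA_\ell$ and then runs test $\ell+1$. Amplification only rescales the successful part, so the success probabilities satisfy
\[
x_\ell=\kappa s_\ell\prod_{j<\ell}(3-4x_j)^2\le\kappa s_\ell9^{\ell-1}\le\kappa/3.
\]
It follows that $\prod_{j<L}(1-4x_j/3)\ge7/9$, and so $\prod_{j<L}(3-4x_j)^2\in[M/18,M/9]$. Thus $x_L\ge\kappa/36$ if $P^*$ is present, and $x_L\le\kappa/900$ otherwise. We distinguish these cases with $O(L\log(1/\delta))$ runs of $\cA_L$. The query costs obey $t_{\ell+1}=3t_\ell+O(3^\ell L)$, so $t_L=O(3^LL^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:noisy}}

We compute $g(x)$ by simulating an algorithm for $F_g$ on the arms $P_{1,x_1},\dots,P_{n,x_n}$. Fix an integer $m\ge0$. For each $z$, there are distributions $\nu_z,\nu_{z,0},\nu_{z,1}$ with
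\[
P_{z,x_z}^{\otimes m}=(1-\tau_z)\nu_z+\tau_z\nu_{z,x_z},\qquad
\tau_z=d_{\rm TV}(P_{z,0}^{\otimes m},P_{z,1}^{\otimes m})\le\sqrt m\,\rho.
\]
So we can generate the first $m$ rewards of arm $z$ while reading $x_z$ only with probability $\tau_z$. If the arm is pulled more than $m$ times, we read $x_z$ and continue exactly.

The expected number of bits read is at most $n\sqrt m\rho+R(F_g)/(m+1)$. Stopping at ten times this bound and taking a majority over constantly many runs gives
\[
R(g)\le C\Bigl(n\sqrt m\,\rho+\frac{R(F_g)}{m+1}\Bigr)
\]
for an absolute constant $C$. Take $m=\lfloor(R(g)/(2Cn\rho))^2\rfloor$. Then $R(F_g)\ge(m+1)R(g)/(2C)$, which proves the claim. \qed

\section{Proof Details of the Quantum Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:thin}}

By symmetry, $\cB$ has the same output distribution if each block is first permuted uniformly at random. We define $\cB_T$ and compare it with this experiment, holding the permutations in superposition.

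\paragraph{The procedure $\cB_T$.}
A block with $|I_c|\le r_c$ is simply permuted at random. Consider any other block. Identify it with $[n]$, and write $r$ and $T$ for $r_c$ and $T_c$. We work with this one block until Step 4.

The procedure keeps a quantum \emph{database} $D$, which is a partial injection from $[n]$ to $T$ and is initially empty. For $i$ outside the domain of $D$ and $|D|<r$, put
\[
\ket{D+i}_T:=\frac1{\sqrt{r-|D|}}\sum_{y\in T\setminus\im D}\ket{D\cup\{i\mapsto y\}}.
\]
Let $C_i^T$ exchange each such pair $\ket D$, $\ket{D+i}_T$ and fix their orthogonal complement. At the start, choose a uniform default element $y_0\in T$. A call at index $i$ is answered by applying $C_i^T$, then $V^{(j)}_{D(i)}$, then $C_i^T$ again. If $D(i)$ is undefined, we use $y_0$ in its place.

This takes one call to $V|_T$, and the resulting procedure is symmetric. In the analysis we fix an arbitrary choice $y_0=y_0(T)$, since the bound survives averaging over such choices.

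\paragraph{Step 1: Functions of a permutation.}
Give $L^2(S_n)$ the uniform probability measure, and let $S_n$ act by right translation. For $A\subseteq[n]$, let $E_A$ be conditional expectation given $\pi|_A$. This is the average over the pointwise stabilizer of $A$. Let $\Pi_t$ project onto the isotypic components of the partitions $\nu\vdash n$ with $\nu_1=n-t$. We use the branching rule and the hook length formula~\cite{Sagan}.

The branching rule gives $E_A\Pi_t=0$ for $|A|<t$. For $|A|=t$ and $\nu=(n-t,\lambda)$, it shows that $E_A$ has rank $\dim\lambda$ in the irreducible representation $\nu$. The operator $Z_t:=\sum_{|A|=t}E_A$ is central, so it acts on $\nu$ as the scalar
\begin{equation}\label{eq:z}
z(\nu)=\binom nt\frac{\dim\lambda}{\dim\nu}=\prod_{m=1}^{\lambda_1}\Bigl(1+\frac{\lambda'_m}{\nu_1-m+1}\Bigr).
\end{equation}
Here $\lambda'_m$ is the length of column $m$ of $\lambda$, and the second equality is the hook length formula. Let $Z$ act as $z(\nu)$ on each isotypic component.

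Since $z(\nu)>0$, the range of $\Pi_{\le t}$ is the span of the functions that depend on at most $t$ values of $\pi$. We say that its elements have \emph{degree} at most $t$. Multiplication by a function of $\pi(i)$ raises the degree by at most one.

Fix $i$. Define $\Pi'_t$, $Z'_t$, and $Z'$ in the same way for the action of the stabilizer $S_{n-1}$ of $i$. Writing $A+i$ for $A\cup\{i\}$, we have
\[
\sum_{|A|=t,\ i\notin A}E_{A+i}=Z'_t,\qquad \sum_{|A|=t,\ i\notin A}E_A=Z_t-Z'_{t-1}.
\]
Operators with index $-1$ are zero. The joint eigenvalues of $Z$ and $Z'$ are $z(\nu)$ and $z(\mu)$, where $\mu$ is $\nu$ with one box removed.

Suppose $t\le n/4$. All denominators in~\eqref{eq:z} are then at least $n/2$, for both $\nu$ and $\mu$. Hence $1\le z(\nu),z(\mu)\le e^{2t/n}<2$. Removing a box from $\lambda$ changes $\ln z$ by at most $2/n$. Removing one from the first row changes it by at most $4t/n^2\le1/n$. On degrees at most $n/4$, therefore,
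\begin{equation}\label{eq:ZZ}
\|Z-Z'\|\le4/n,\qquad\|Z^{-1/2}-Z'^{-1/2}\|\le1/n.
\end{equation}

\paragraph{Step 2: From permutations to databases.}
Identify $\bigoplus_A\operatorname{range}E_A$ with the space of databases with values in $[n]$. Under this identification, $\ket D$ is the normalized indicator of $\{\pi\supseteq D\}$, placed in the summand indexed by the domain of $D$. For each $A\not\ni i$, the operator $C_i:=C_i^{[n]}$ acts by
\[
(f_A,\ f_{A+i})\mapsto\bigl(E_Af_{A+i},\ f_A+(I-E_A)f_{A+i}\bigr).
\]
Define two maps from $L^2(S_n)$ to this space:
\[
(\hat Kf)_A:=E_A\Pi_{|A|}f\quad\text{for all }A,\qquad
(\hat K_if)_{A+i}:=E_{A+i}\Pi'_{|A|}f,\quad(\hat K_if)_A:=0\quad\text{for }A\not\ni i.
\]
Then $K:=\hat KZ^{-1/2}$ and $K_i:=\hat K_iZ'^{-1/2}$ are isometries. The map $K_i$ is built from translations that fix $i$, so it commutes with multiplication by any function of $\pi(i)$. We claim that
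\begin{equation}\label{eq:K}
\|(C_iK-K_i)\Pi_{\le n/4}\|\le3/\sqrt n.
\end{equation}

Let $f$ have degree at most $n/4$. By branching, $\Pi_tf=u_t+v_t$, where $u_t=\Pi'_t\Pi_tf$ and $v_t=\Pi'_{t-1}\Pi_tf$. Also $\Pi'_tf=u_t+v_{t+1}$. Take $A\not\ni i$ with $|A|=t$. Using $E_A\Pi_{t+1}=0$ and $E_{A+i}\Pi'_{t+1}=0$, we find $(C_i\hat Kf)_A=0$ and
\[
(C_i\hat Kf)_{A+i}=E_A(u_t+v_t)+E_{A+i}v_{t+1},\qquad
(\hat K_if)_{A+i}=E_{A+i}(u_t+v_{t+1}).
\]
The second expression minus the first is $(E_{A+i}-E_A)u_t-E_Av_t$, and these two terms are orthogonal. Summing over $A$, and using $Z'_{t-1}u_t=0$ and~\eqref{eq:ZZ}, gives
\[
\|(C_i\hat K-\hat K_i)f\|^2=\sum_t\Bigl(\langle u_t,(Z'-Z)u_t\rangle+\langle v_t,(Z-Z')v_t\rangle\Bigr)\le\frac4n\|f\|^2.
\]
Finally, $C_iK-K_i=(C_i\hat K-\hat K_i)Z^{-1/2}+\hat K_i(Z^{-1/2}-Z'^{-1/2})$. On degrees at most $n/4$, its norm is at most $2/\sqrt n+\sqrt2/n$. This proves~\eqref{eq:K}.

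\paragraph{Step 3: Restricting the values to $T$.}
For $|D|\le r$, define an isometry by
\[
W\ket D:=\binom{n-|D|}{r-|D|}^{-1/2}\sum_{T\supseteq\im D,\ |T|=r}\ket T\ket D.
\]
Put $\tilde C_i:=\sum_T\ket T\!\bra T\otimes C_i^T$. We compare $\tilde C_iW$ with $WC_i$.

Fix a database $D$, undefined at $i$, with $|D|\le r/4$. Put $n'=n-|D|$ and $r'=r-|D|$. It suffices to consider the span of $D$ and its extensions at $i$, since different $D$ give orthogonal subspaces with orthogonal images. The two operators agree on $\ket D$ and $\ket{D+i}_{[n]}$, because $n'\binom{n'-1}{r'-1}=r'\binom{n'}{r'}$.

The orthogonal complement of these two vectors consists of the vectors $\xi=\sum_y\xi_y\ket{D\cup\{i\mapsto y\}}$ with $\sum_y\xi_y=0$. They are fixed by $C_i$. The only part of $W\xi$ that $\tilde C_i$ moves is its projection onto the vectors $\ket T\ket{D+i}_T$. This projection has squared norm
\[
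\frac{n'}{r'^2}\,\E\Bigl|\sum_{y\in T\setminus\im D}\xi_y\Bigr|^2
=\frac{n'}{r'^2}\Bigl(\frac{r'}{n'}-\frac{r'(r'-1)}{n'(n'-1)}\Bigr)\|\xi\|^2\le\frac{\|\xi\|^2}{r'},
\]
where $T$ is uniform among the $r$-sets containing $\im D$. So the two operators differ by at most $\sqrt{2/r'}\le2/\sqrt r$. Together with~\eqref{eq:K}, this yields
\begin{equation}\label{eq:WK}
\|(\tilde C_iWK-WK_i)\Pi_{\le r/4}\|\le5/\sqrt r.
\end{equation}

Set $\Phi:=WK\Pi_{\le r/4}$. It maps the constant function $1$ to a uniform superposition over $T$ with an empty database. For an operator-valued function $\phi$ on $[n]$, let $M_\phi$ apply $\phi(\pi(i))$ to the workspace. Let $N_\phi$ apply $\phi(D(i))$, again using $y_0$ when $D(i)$ is undefined. Then $N_\phi WK_i=WK_iM_\phi$ on degrees at most $r/4-1$. Applying~\eqref{eq:WK} before and after this identity, and using $\tilde C_i^2=I$, gives
\[
\|(\tilde C_iN_\phi\tilde C_i\Phi-\Phi M_\phi)\Pi_{\le r/4-1}\|\le\frac{10}{\sqrt r}\max_y\|\phi(y)\|.
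\]
The operator on the left is linear in $\phi$ and vanishes when $\phi$ is constant. For $\phi(y)=V_y^{(j)}$, we may therefore subtract $V_1^{(j)}$. So the $j$th call incurs error at most $10\delta_{j,c}/\sqrt{r_c}$ on these degrees.

\paragraph{Step 4: Adding the errors.}
Now let $\Phi$ be the tensor product of the maps above, with the identity on the permutation registers of blocks that are not thinned. Let $\Pi$ project onto degree at most $r_c/4-1$ in every thinned block $c$. Let $\psi$ be the purified state of the true experiment at any time.

Fix a thinned block $c$. The $j$th call is the sum of a unitary that does not depend on this block's permutation and a remainder of norm at most $\delta_{j,c}$. The remainder raises the degree in this block by at most one. Expanding the product of the calls, the part of $\psi$ of degree at least $s$ in this block has norm at most
\[
\sum_{J\subseteq[q],\ |J|\ge s}\ \prod_{j\in J}\delta_{j,c}\le2^{-s}\prod_j(1+2\delta_{j,c}).
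\]
Since $r_c/4-1\ge r_c/8$, it follows that
\[
\|(I-\Pi)\psi\|\le\varepsilon:=\sum_c2^{-r_c/8}\exp\Bigl(2\sum_j\delta_{j,c}\Bigr).
\]

Let $\tilde\psi$ be the corresponding state of $\cB_T$, with $T$ in uniform superposition. Initially $\tilde\psi=\Phi\psi$. The gates of $\cB$ commute with $\Phi$. Each call is block diagonal in the index register. By Step 3, the $j$th call therefore increases $\|\tilde\psi-\Phi\psi\|$ by at most $10\max_c\delta_{j,c}/\sqrt{r_c}+2\varepsilon$.

At the end, extend the partial isometry $\Phi$ to an isometry into a larger space. This changes $\Phi\psi$ by at most $\varepsilon$. An isometry on the purifying registers does not affect the output distribution. The total variation distance between the outputs is at most the distance between the two unit vectors, which gives the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}

Condition on the history before round $\ell$, and suppose that all estimates so far were accurate. Every arm at a node $v$ then has its distribution in $\cP_v$. The procedure $\cB_{\ell-1}$ is symmetric for the current blocks, because they refine the previous ones. By~\eqref{eq:lip}, Lemma~\ref{lem:thin} applies with $\delta_{j,v}=2\rho_v$ for $j\le Q$ and $\delta_{Q+1,v}=2$.

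The first error term is at most $10\bigl(Q\cdot\frac{2}{\Lambda Q}+\frac2\Lambda\bigr)=40/\Lambda$. With $x=1+Q\rho_v\ge1$, the summand for $v$ in the second term is at most $2^{-\Lambda^2x^2/8}e^{4x}\le2^{-\Lambda}$. The $L$ rounds thus contribute at most
\[
L\bigl(40/\Lambda+(2Q+3)N2^{-\Lambda}\bigr)\le0.02
\]
when $C_0$ is large.

At most $r_{\rm root}=O(\Lambda^2Q^2)$ arms survive the first round. So the probability of any inaccurate estimate is $O(L\Lambda^2Q^22^{-\Lambda})\le0.01/(L+1)$. We charge this probability once per round and once for the final substitution. When the estimates are accurate, that substitution changes each of the first $Q$ calls by at most $2\rho_*$ and leaves the last call unchanged. It contributes at most $0.002$.

The output is therefore within total variation distance $0.032<1/12$ of $\cB_0(V)$, and is valid with probability at least $2/3$.

Each estimate at $v$ costs $O(b^2\Lambda/\rho_v^2)$ pulls. At internal nodes $Q\rho_v>1/1000$, so $n_v\le r_v=O(\Lambda^2Q^2\rho_v^2)$. This proves~\eqref{eq:cost}. \qed

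\subsection{Proof of Lemma~\ref{lem:cost}}

Constants in this proof may depend on $L$ and $\beta$. Put $s=(2000Q)^{1/L}$.

\paragraph{The tree.}
Let $\rho_v=\diam\cP_v$. At an internal node $v$, take a cubic lattice in $\mathbb R^k$ with covering radius $\eta=\rho_v/(4s)$. The children are the nonempty intersections of $\cP_v$ with the closed balls of radius $2\eta$ about lattice points. The rule selects the lattice point nearest to the estimate, or an arbitrary child if that point gives no child. This has resolution $b=4s$.

Children have diameter at most $\rho_v/s$, so the depth is at most $L$. Each node has $O(s^k)$ children, so $\Lambda=O(\log Q)$. A ball of radius $\sigma$ meets $O((1+s\sigma/\rho_v)^k)$ children of $v$.

Divide the internal nodes into $O(\log Q)$ classes, according to their depth and the dyadic interval containing $\rho_v$. Fix a class $\mathcal C$, with $\rho<\rho_v\le2\rho$ and $\rho\ge\rho_*/2$. Fix any run of the algorithm, and put $w_v:=n_v/(Q\rho)^2$ for $v\in\mathcal C$.

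\paragraph{Survivors do not concentrate.}
We claim that every ball $B$ of radius $\sigma\ge2\rho$ satisfies
\begin{equation}\label{eq:ball}
\sum_{v\in\mathcal C:\ \cP_v\cap B\ne\emptyset}w_v=O\bigl(s^k\Lambda^2\sigma^2/\rho^2\bigr).
\end{equation}
Call a node \emph{large} if its diameter exceeds $\sigma$. A node with a large child has diameter greater than $s\sigma$, so only $O(1)$ of its children meet $B$. Since the depth is at most $L$, only $O(1)$ large nodes meet $B$.

For each $v$ in the sum, let $u$ be the first node that is not large on the path from the root to $v$. The node $u$ is the root or a child of a large node meeting $B$. So there are $O(s^k)$ possibilities for $u$. Each arm counted at $v$ survived thinning at $u$, and no arm is counted at two nodes of $\mathcal C$. Since $r_u=O(\Lambda^2Q^2\sigma^2)$, the claim follows.

Define $\kappa(v,v'):=\min\{1,\rho^2/\dist(\cP_v,\cP_{v'})^2\}$. Summing~\eqref{eq:ball} over dyadic radii, with balls centered in $\cP_v$, gives
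\[
\sum_{v'\in\mathcal C}w_{v'}\kappa(v,v')\le S\quad\text{for all }v\in\mathcal C,
\qquad\text{where }S=O(s^k\Lambda^2\log Q).
\]
In particular, $w_v\le S$.

\paragraph{Extracting a set $X$.}
Select each $v\in\mathcal C$ independently with probability $w_v/(4S)$. Retain a selected node $v$ if the sum of $\kappa(v,v')$ over the other selected nodes is at most $1/2$. That sum has expectation at most $1/4$, so a selected node is retained with probability at least $1/2$. Hence some outcome retains $m\ge\sum_vw_v/(8S)$ nodes.

If $m=0$, the class costs nothing. Otherwise, choose from each retained set $\cP_v$ two points at distance in $(\rho,2\rho]$. Distinct retained nodes have $\kappa\le1/2$, so their sets are disjoint and the minimum in $\kappa$ is attained by its second term. The resulting set $X$ has $2m$ points and satisfies
\[
H(X)\le\frac1{\rho^2}+2\cdot\frac1{2\rho^2}=\frac2{\rho^2},\qquad G(X)\ge\frac{2m}{4\rho^2}.
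\]
The hypothesis $G(X)=O(H(X)^\beta)$ now gives $m=O(\rho^{2-2\beta})=O(Q^{2\beta-2})$, where we used $\beta\ge1$. Therefore
\[
\sum_{v\in\mathcal C}\frac{n_v}{\rho_v^2}\le Q^2\sum_{v\in\mathcal C}w_v=O(SQ^{2\beta}).
\]
Summing over the classes in~\eqref{eq:cost} gives $O(s^{k+2}Q^{2\beta}\log^5Q)$ pulls, as claimed. \qed

\section{Proof of Corollary~\ref{cor:dim}}\label{app:cor}

Let $\mathcal N(\epsilon)$ be the largest size of a subset of $\cP$ with pairwise distances at least $\epsilon$. By definition, $d=\limsup_{\epsilon\to0}\log\mathcal N(\epsilon)/\log(1/\epsilon)$.

Every $X$ is $H(X)^{-1/2}$-separated. So for every $\gamma>0$, we have $G(X)\le|X|H(X)=O_\gamma(H(X)^{1+d/2+\gamma})$. Thus $\beta(\cP)\le1+d/2$, with equality if $d=0$.

Suppose that $k\le3$ and $d>0$. Take $\epsilon\to0$ along a sequence on which a largest $\epsilon$-separated set $X$ has size $\epsilon^{-d+o(1)}$. These points lie on a sphere of dimension at most two. A ball of radius $\sigma\ge\epsilon$ therefore contains $O(\sigma^2/\epsilon^2)$ of them, which gives $H(X)=O(\epsilon^{-2}\log(1/\epsilon))$.

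Fix $\gamma\in(0,1)$. At most $\mathcal N(\epsilon^{1-\gamma})=o(|X|)$ points of $X$ have no neighbor within distance $\epsilon^{1-\gamma}$. Hence $G(X)\ge\epsilon^{-d-2+2\gamma+o(1)}$. Letting $\gamma\to0$ gives $\beta(\cP)\ge1+d/2$, and Theorem~\ref{thm:main} yields $\alpha(\cP)=2+d$.

The Bernoulli family is a circular arc, so it has $d=1$. The family of all distributions on three values is an octant of the sphere. It has $d=2$ and contains subsets of every dimension in $[0,2]$. For $k>3$, the full family contains a copy of this octant, and $\beta(\cP)\le2$ by~\eqref{eq:basic}. Its exponent is therefore also $4$. \qed

\end{document}
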